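\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Denial-of-service frequency margins of single-input optimal regulators: A sensitivity function approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a linear quadratic regulator with a prescribed convergence rate has a guaranteed margin against frequent denial-of-service (DoS) attacks. The plant is a controllable continuous-time system of order $n$ with one input, the feedback is off during attacks, and the attacks are limited in average duration and average frequency. For every nonzero stabilizing gain, we give a necessary condition and a sufficient condition for resilience. Both are explicit in the sensitivity function, and they differ only by a factor $O(n^3)$ in the amplification per attack. We then treat optimal gains whose prescribed rate outweighs a given open-loop divergence rate at the given attack duration. A margin independent of the plant and the cost exists if and only if $n\le2$. For $n\ge3$, the required average time between attacks grows in the worst case like the logarithm of the high-frequency loop gain, and we find the exact coefficient, which is proportional to $n-1-2/(n-1)$.
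\end{abstract}

\begin{IEEEkeywords}
Denial-of-Service Attack, Resilient Optimal Control, Guaranteed Margins, Average Dwell Time
\end{IEEEkeywords}

\section{Introduction}

One attraction of the linear quadratic regulator is that some of its margins are known before the plant is. Kalman's inequality \cite{Kalman} guarantees the same gain and phase margins for every plant and every state weight, and it survives when a convergence rate is prescribed \cite{AM}. Such guarantees are not automatic in optimal control \cite{Doyle}. They matter most when the regulator is learned from data and no model is at hand for a separate robustness check.

A networked regulator must also withstand denial-of-service (DoS) attacks, which are commonly described by an average duration and an average frequency \cite{DPT}. Sufficient conditions for stability then follow from multiple Lyapunov functions \cite{HM,Zhai}. Converse theorems are available for dwell time \cite{Wirth} and for average dwell time \cite{DRT}, but they assert the existence of Lyapunov functions and give no formula for the tolerable frequency. For two modes with a rank-one difference, explicit tests are known for a common quadratic Lyapunov function \cite{SN}, which concerns arbitrary switching. The role of high gain is mixed. It can defeat a periodic jammer \cite{FM}, but it has limits under general intermittent actuation \cite{CS} and it causes peaking \cite{FG,SK}.

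Gao, Jiang and Chai \cite{GJC} proposed a design whose cost is tuned with just one number about the plant. They learn a bound $\lambda^+$ on the open-loop divergence rate, select a convergence rate $\lambda^-$ from $\lambda^+$ and the attack duration, and learn the optimal regulator with that rate. Their bound on the attack frequency, however, contains the condition numbers of two learned matrices. This raises a question. Do optimality and the two rates already guarantee a frequency margin, whatever the plant and the weight? If not, how much can be lost?

\subsection*{Contributions}
We answer this question in the setting of \cite{GJC}: one input, no feedback during attacks, and arbitrary offsets in the duration and frequency constraints.

First, for any nonzero stabilizing gain, we introduce an index that depends only on the open-loop and closed-loop poles. It gives a necessary condition and a sufficient condition for resilience that differ by a factor $901n^3$ per attack (Theorem \ref{th:crit}). We know of no earlier explicit criterion whose conservatism is bounded in terms of the order alone.

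Second, assuming that $\lambda^-$ outweighs $\lambda^+$ at the given attack duration, we show that optimal gains have a guaranteed margin exactly when $n\le2$. For $n\ge3$ we determine the worst-case loss to leading order (Theorem \ref{th:margin}).

Third, we find the leading-order effect of a large weight on the tracking error for plants with zeros, under a non-cancellation condition (Theorem \ref{th:cheap}). This identifies the best constant in the frequency bound of \cite{GJC}. We also show that one test on the learned gain restores a guaranteed margin for every order (Corollary \ref{co:design}).

\subsection*{Structure}
Section \ref{sec:prob} states the problem and defines the index. Section \ref{sec:main} proves the criterion and applies it to optimal gains. Section \ref{sec:ex} treats a cruise control model, and Section \ref{sec:con} concludes.

\subsection*{Notations}
The Euclidean norm and its induced norm are written $|\cdot|$. For a square matrix, $\rho(\cdot)$ is the spectral radius and $\alpha(\cdot)$ is the largest real part of an eigenvalue. For $P\succ0$, $\cond P$ is the ratio of its extreme eigenvalues. A bar denotes complex conjugation, and $\log^+=\max\{\log,0\}$. We write $f\lesssim f'$ if $f\le cf'$, where the dependence of $c$ is specified in each proof, and $f\asymp f'$ if also $f'\lesssim f$.

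\section{Problem Formulation and Preliminaries}\label{sec:prob}

This section recalls the optimal regulator and the attack model, and then introduces the index.

\subsection{Optimal Output Regulation With a Prescribed Rate}
The plant and the exosystem are
\begin{align*}
\dot x=Ax+Bu+Dv,\qquad e=Cx+Fv,\qquad \dot v=Sv,
\end{align*}
with $x\in\mathbb R^n$ and scalar $u$ and $e$. The following assumption is in force throughout.

\begin{assumption}
$(A,B)$ is controllable, and some pair $(X,U)$ solves $XS=AX+BU+D$ and $CX+F=0$.
\end{assumption}

For a gain $K$, put $A_K=A-BK$, $a(s)=\det(sI-A)$ and $p(s)=\det(sI-A_K)$. The sensitivity function is
\begin{align}\label{eq:H}
H(s)=\frac{a(s)}{p(s)}=1-K(sI-A_K)^{-1}B .
\end{align}
The loop transfer function is $KB/s+O(s^{-2})$ at infinity, so we call $KB=\tr A-\tr A_K$ the high-frequency loop gain.

Fix $\lambda^->0$. Let $\mathcal K$ be the set of \emph{optimal gains} $K=B^TP$, where $P\succ0$ solves
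\begin{align}\label{eq:ARE}
(A+\lambda^-I)^TP+P(A+\lambda^-I)+Q-PBB^TP=0
\end{align}
for some $Q\succ0$. Without attacks, such a gain minimizes $\int_0^\infty \ee^{2\lambda^-t}(\tilde x^TQ\tilde x+\tilde u^2)\,dt$, where $\tilde x=x-Xv$ and $\tilde u=u-Uv$. By \cite{Kalman,AM}, we have $\alpha(A_K)<-\lambda^-$ and
\begin{align}\label{eq:Kalman}
|p(s)|^2=|a(s)|^2+\overline{\phi(s)}^{\,T}Q\,\phi(s)\quad\text{on }\re s=-\lambda^-,\qquad \phi(s):=\adj(sI-A)B .
\end{align}
In particular, $|H(s)|\le1$ for $\re s\ge-\lambda^-$.

\begin{remark}\label{re:PI}
Starting from $K_0$ with $\alpha(A_{K_0})<-\lambda^-$, policy iteration \cite{Kleinman,GJC} solves
\[
A_{K_k}^TP_k+P_kA_{K_k}+2\lambda^-P_k+Q+K_k^TK_k=0,\qquad K_{k+1}=B^TP_k .
\]
The usual completion of squares shows that $P_k\succ0$ solves \eqref{eq:ARE} with the weight $Q+(K_{k+1}-K_k)^T(K_{k+1}-K_k)$. Hence all the iterates $K_1,K_2,\ldots$ lie in $\mathcal K$. Moreover, $K_{k+1}B=K_{k+1}P_k^{-1}K_{k+1}^T$ is computable from the learned quantities.
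\end{remark}

\subsection{DoS Attack Model and Frequency Margin}
An attack signal is a locally finite union of disjoint intervals $[h_l,h_l+\tau_l)$, each called an attack. As in \cite{GJC}, the input is $Uv$ during attacks and $Uv-K\tilde x$ otherwise. Thus $e=C\tilde x$ and
\begin{align}\label{eq:loop}
\dot{\tilde x}=\begin{cases}A\tilde x&\text{during attacks},\\ A_K\tilde x&\text{otherwise}.\end{cases}
\end{align}
Let $N(t_a,t_b)$ be the number of attacks that start in $[t_a,t_b]$, and let $|\Pi_D(t_a,t_b)|$ be the time under attack in that interval. The duration parameter $T>1$ is fixed throughout.

\begin{assumption}[DoS Frequency and Duration \cite{DPT}]\label{as:dos}
For some finite $\eta,\kappa$ and all $t_b>t_a\ge0$,
\[
N(t_a,t_b)\le\eta+\frac{t_b-t_a}{\tau_D},\qquad |\Pi_D(t_a,t_b)|\le\kappa+\frac{t_b-t_a}{T}.
\]
\end{assumption}

\begin{definition}
A gain $K$ is \emph{$\tau_D$-resilient} if all solutions of \eqref{eq:loop} tend to zero for every attack signal satisfying Assumption \ref{as:dos}. The infimum of such $\tau_D>0$ is the \emph{critical average dwell time} $\tau^*(K)\in[0,\infty]$.
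\end{definition}

The frequency margin of $K$ is $1/\tau^*(K)$. A divergence rate $\beta$ during attacks and a convergence rate $\gamma$ between them have the net rate
\[
\delta(\beta,\gamma)=\Big(1-\frac1T\Big)\gamma-\frac{\beta}{T}.
\]
The design of \cite{GJC} takes $\lambda^-=2\lambda^+/(T-1)$, which makes $\delta(\lambda^+,\lambda^-)$ positive.

\begin{problem}\label{pr}
Let $\delta(\lambda^+,\lambda^-)>0$. Is $\tau^*(K)$ bounded over all plants of order $n$ with $\alpha(A)\le\lambda^+$ and all $K\in\mathcal K$? If not, how fast can it grow with $KB$?
\end{problem}

\subsection{A Sensitivity Index}
Let $K\ne0$, so that $H$ is not constant. After cancelling common factors, let $\beta_0$ be the largest real part of a zero of $H$, and let $-\gamma_0$ be the largest real part of a pole. A pair $(\beta,\gamma)$ is \emph{admissible} if $\beta\ge\beta_0$, $\gamma\le\gamma_0$ and $\beta+\gamma\ge0$. For such a pair, define
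\begin{align}\label{eq:Theta}
\Theta(\beta,\gamma)=\sup_{\re s>\beta,\ \re z>-\gamma}\ \left|\frac{H(z)}{H(s)}\right|\frac{4(\re s-\beta)(\re z+\gamma)}{|s+\bar z+2\gamma|^2}.
\end{align}
The second factor, called the kernel, is at most one. Letting $s=z\to+\infty$ shows that $1\le\Theta\le\infty$.

\section{Main Results}\label{sec:main}

We first show that $\Theta$ measures the amplification caused by one attack. We then estimate $\Theta$ for optimal gains and solve Problem \ref{pr}.

\subsection{A Two-Sided Criterion for Resilience}

Spijker's lemma \cite{Spijker} states that if a rational function $f$ of degree at most $d$ is bounded on a circle or line, then $\int|f'(s)|\,|ds|\le2\pi d\sup|f|$ on that curve. Its standard consequence below is the main step in the Kreiss matrix theorem \cite{LT,Spijker}.

\begin{lemma}\label{le:kreiss}
Let $f$ be a strictly proper complex rational function of degree at most $d$, with $|f(s)|\le c/\re s$ for $\re s>0$. Then its inverse Laplace transform is bounded by $\ee dc$.
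\end{lemma}
\begin{proof}
At $t>0$ the transform equals $-\frac1{2\pi\ii t}\int_{\re s=1/t}\ee^{st}f'(s)\,ds$, and $|f|\le ct$ on this line. Apply Spijker's lemma.
\end{proof}

In the next two lemmas $(K,A)$ is observable, so that $\beta_0=\alpha(A)$ and $\gamma_0=-\alpha(A_K)$. In their proofs we replace $A$ by $A+\gamma I$, which reduces matters to $\gamma=0$ and $\beta\ge0$. The resolvents $R(s)=(sI-A)^{-1}$ and $R_K(s)=(sI-A_K)^{-1}$ satisfy the rank-one update formula
\begin{align}\label{eq:SM}
R(s)=R_K(s)+\frac{R_K(s)BKR_K(s)}{H(s)} .
\end{align}
The first lemma compares $\Theta$ with the amplification available to a periodic jammer, namely
\[
\varrho(\beta,\gamma)=\sup_{t_0,t_1\ge0}\ee^{-\beta t_0+\gamma t_1}\rho\big(\ee^{At_0}\ee^{A_Kt_1}\big)\ \ge1 .
\]

\begin{lemma}\label{le:low}
If $(K,A)$ is observable and $(\beta,\gamma)$ is admissible, then $\Theta(\beta,\gamma)\le17n\varrho(\beta,\gamma)$.
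\end{lemma}
\begin{proof}
Let $\xi=\re s-\beta>0$ and $\chi=\re z>0$. Since
\[
\tr\big(R(s)R_K(z)\big)=\int_0^\infty\!\!\int_0^\infty \ee^{-st_0-zt_1}\tr\big(\ee^{At_0}\ee^{A_Kt_1}\big)\,dt_0\,dt_1,
\]
this trace has modulus at most $n\varrho/(\xi\chi)$. Summing over the eigenvalues of $A_K$ gives $|\tr(R_K(s)R_K(z))|\le n/(\xi\chi)$. By \eqref{eq:SM},
\[
|KR_K(s)^2R_K(z)B|\le\frac{2n\varrho}{\xi\chi}\,|H(s)| .
\]
Applying the resolvent identity twice in \eqref{eq:H} yields
\[
H(z)=H(s)+(z-s)H'(s)-(z-s)^2KR_K(s)^2R_K(z)B .
\]
All zeros and poles of $H$ are at distance at least $\xi$ from $s$, so $|H'(s)/H(s)|\le2n/\xi$. Since $|s+\bar z|\ge\max\{|z-s|,\xi+\chi\}$, the expression in \eqref{eq:Theta} is at most $1+8n+8n\varrho\le17n\varrho$.
\end{proof}

The second lemma builds a Lyapunov norm from $H$.

\begin{lemma}\label{le:up}
If $(K,A)$ is observable, $(\beta,\gamma)$ is admissible and $\Theta=\Theta(\beta,\gamma)$ is finite, then some norm on $\mathbb C^n$ satisfies
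\[
\|\ee^{A_Kt}\|\le \ee^{-\gamma t},\qquad\|\ee^{At}\|\le53n^2\Theta\,\ee^{\beta t},\qquad t\ge0 .
\]
\end{lemma}
\begin{proof}
For $\re s>\beta$, let $w(s)=\big((\re s-\beta)/|H(s)|\big)^{1/2}$. Fix two such points $s_1,s_2$. By \eqref{eq:Theta},
\[
w(s_j)^2|H(z)|\le\frac{\Theta|z+\bar s_j|^2}{4\re z},\qquad \re z>0,\quad j=1,2 .
\]
The geometric mean of these two inequalities shows that
\[
f(z)=\frac{w(s_1)w(s_2)H(z)}{(z+\bar s_1)(z+\bar s_2)}
\]
satisfies $|f(z)|\le\Theta/(4\re z)$. By Lemma \ref{le:kreiss}, its inverse transform is bounded by $\ee(n+2)\Theta/4$.

On the strip $0<\re z<\min_j\re s_j$, the function
\[
\frac{z+\bar s_j}{z-s_j}=1-2\re s_j\int_{-\infty}^0\ee^{s_jt}\ee^{-zt}\,dt
\]
is the two-sided Laplace transform of a measure of total variation $3$. Multiply $f$ by both of these functions. The inverse transform of $w(s_1)w(s_2)H(z)/((z-s_1)(z-s_2))$ on the strip is then bounded by $c:=9\ee(n+2)\Theta/4$. For $t>0$, this transform is given by the residues at the poles of $H$. By \eqref{eq:H} it equals $-w(s_1)w(s_2)KR_K(s_1)\ee^{A_Kt}R_K(s_2)B$. Therefore
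\begin{align}\label{eq:kernel}
w(s_1)w(s_2)\,|KR_K(s_1)\ee^{A_Kt}R_K(s_2)B|\le c,\qquad t\ge0 .
\end{align}

Now define
\[
\|y\|=\sup_{\re s>\beta,\ t\ge0}w(s)\,|KR_K(s)\ee^{A_Kt}y| .
\]
By \eqref{eq:kernel}, $\|R_K(s)B\|\le c/w(s)$. These vectors span $\mathbb C^n$ by controllability, so $\|\cdot\|$ is finite. It is a norm by observability. By construction $\|\ee^{A_Kt}\|\le1$, whence $\|R_K(s)\|\le1/\re s$. Also $|KR_K(s)y|\le\|y\|/w(s)$. Inserting these three bounds into \eqref{eq:SM} gives
\[
\|R(s)\|\le\frac1{\re s}+\frac{c}{w(s)^2|H(s)|}\le\frac{1+c}{\re s-\beta}.
\]
Apply Lemma \ref{le:kreiss} to $s\mapsto y^*R(s+\beta)y$, for any unit vector $y$ and any functional $y^*$ of dual norm one. This gives $\|\ee^{At}\|\le\ee n(1+c)\ee^{\beta t}$. Finally, $\ee n(1+c)\le(\ee+27\ee^2/4)n^2\Theta\le53n^2\Theta$.
\end{proof}

The criterion can now be stated. It does not require optimality.

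\begin{theorem}\label{th:crit}
Let $K\ne0$, let $A_K$ be Hurwitz, and let $\tau_D>0$.
\begin{enumerate}
\item If some admissible pair satisfies
\[
53n^2\,\Theta(\beta,\gamma)<\ee^{\delta(\beta,\gamma)\tau_D},
\]
then $K$ is $\tau_D$-resilient, and the convergence is exponential.
\item If $K$ is $\tau_D$-resilient, then some admissible pair satisfies $\delta(\beta,\gamma)\ge0$ and
\[
\frac{\Theta(\beta,\gamma)}{17n}\le\ee^{\delta(\beta,\gamma)\tau_D}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
On the unobservable subspace of $(K,A)$, the matrices $A$ and $A_K$ coincide and are Hurwitz. The unobservable part of \eqref{eq:loop} is thus a fixed stable system, driven by the observable part through bounded coefficients. Removing it preserves $H$, convergence and exponential convergence, and it does not increase $n$. So we may assume that $(K,A)$ is observable.

For property 1), put $M=53n^2\Theta$. Lemma \ref{le:up} and Assumption \ref{as:dos} give
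\[
\|\tilde x(t)\|\le M^{N(0,t)}\ee^{-\gamma t+(\beta+\gamma)|\Pi_D(0,t)|}\|\tilde x(0)\|
\le M^\eta\ee^{(\beta+\gamma)\kappa}\,\ee^{-(\delta(\beta,\gamma)-\tau_D^{-1}\log M)t}\|\tilde x(0)\| .
\]

For property 2), we use a gluing argument that is standard for irreducible matrix families; see, e.g., \cite{Feng}. Let $\mathcal W$ be the set of finite products of the matrices $\ee^{At}$ and $\ee^{A_Kt}$, $t\ge0$. A nonzero subspace invariant under $\mathcal W$ is invariant under $A$ and $BK$. By observability it is not contained in $\ker K$, so it contains $B$ and equals $\mathbb R^n$. Hence, for nonzero real $n\times n$ matrices $Y,Z$, some $W\in\mathcal W$ has $YWZ\ne0$. By compactness, there are a finite set $\mathcal W_0\subset\mathcal W$ and $c_0>0$ such that
\begin{align}\label{eq:glue}
\max_{W\in\mathcal W_0}|YWZ|\ge c_0|Y||Z|\qquad\text{for all }Y,Z .
\end{align}

A \emph{cycle} $(t_0,t_1)$ consists of normal communication for a time $t_1\ge0$, followed by an attack for a time $t_0\ge0$. Put $m=1$ if $t_0t_1>0$ and $m=0$ otherwise. Assign to the cycle the vector
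\begin{align}\label{eq:vec}
\Big(\log\rho\big(\ee^{At_0}\ee^{A_Kt_1}\big),\ \ \frac{t_0+t_1}{T}-t_0,\ \ t_0+t_1-m\tau_D\Big).
\end{align}
We claim that no convex combination of these vectors has three positive entries.

Otherwise, rational approximation gives a list of $J$ cycles, with repetitions, whose vectors have a sum with three positive entries. Build an attack signal in rounds. Each round runs through the list and repeats each cycle $L$ times in a row. Before each of these $J$ blocks, insert a piece realizing the maximum in \eqref{eq:glue}, where $Y$ is the transition matrix of the block and $Z$ is the transition matrix so far. With sums taken over the list, a round multiplies the norm of the transition matrix by at least $c_0^J\exp(L\sum\log\rho)$. It has length $L\sum(t_0+t_1)+O(1)$, attack time $L\sum t_0+O(1)$, and at most $L\sum m+O(1)$ attacks. The error terms are bounded independently of $L$ and of the round.

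Fix $L$ large. Each round then at least doubles the norm. Its attack time is at most its length divided by $T$, and its number of attacks is at most its length divided by $\tau_D$. The rounds have bounded length, so Assumption \ref{as:dos} holds. Some solution is unbounded, which contradicts resilience and proves the claim.

By separation, there is a nonzero vector $(\mu_0,\mu_1,\mu_2)\ge0$ whose inner product with every vector \eqref{eq:vec} is nonpositive. The cycle $(0,1)$ forces $\mu_0>0$, so we take $\mu_0=1$. Put $\gamma=\mu_2+\mu_1/T$ and $\beta=\mu_1-\gamma$. Then $\beta+\gamma\ge0$, $\delta(\beta,\gamma)=\mu_2\ge0$, and
\[
\log\rho\big(\ee^{At_0}\ee^{A_Kt_1}\big)\le\beta t_0-\gamma t_1+m\,\delta(\beta,\gamma)\tau_D .
\]
The cycles $(1,0)$ and $(0,1)$ show that $(\beta,\gamma)$ is admissible. The same inequality gives $\varrho(\beta,\gamma)\le\ee^{\delta(\beta,\gamma)\tau_D}$, and Lemma \ref{le:low} finishes the proof.
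\end{proof}

\begin{remark}
For observable $(K,A)$, Lemmas \ref{le:low} and \ref{le:up} give a norm in which every attack costs a factor of at most $901n^3\varrho$ beyond the rates $\beta$ and $\gamma$. In this sense, periodic jamming with one attack per period is the worst case up to a polynomial factor per attack.
\end{remark}

The following form of the necessary condition uses only two real values of $H$.

\begin{corollary}\label{co:low}
In Theorem \ref{th:crit}, suppose that $\gamma_0\le\Gamma$ and $\delta(\beta_0,\gamma_0)>0$. Put $s_0=(T-1)\Gamma+1$. Then, for every real $L\ge s_0+2\Gamma$,
\[
\tau^*(K)\ge\frac1{\delta(\beta_0,\gamma_0)}\log\frac{|H(L)|}{17nL\,|H(s_0)|}.
\]
\end{corollary}
\begin{proof}
An admissible pair with $\delta(\beta,\gamma)\ge0$ satisfies $0\le\gamma\le\Gamma$, $\beta\le s_0-1$ and $\delta(\beta,\gamma)\le\delta(\beta_0,\gamma_0)$. Its kernel at $(s,z)=(s_0,L)$ is at least $1/L$. Apply property 2).
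\end{proof}

\subsection{Frequency Margins of Optimal Gains}

We need two estimates for rational functions bounded by one. In both, $H=a/p$, where $a$ and $p$ are real monic polynomials of degree $n$, not necessarily coprime. Their roots are $a_i$ and $p_i$, and $g=\sum_i(a_i-p_i)$. For the function \eqref{eq:H}, we have $g=KB$.

\begin{lemma}\label{le:harnack}
Suppose that all $a_i$ and $p_i$ have real part at most $\lambda^+$, and that $|H|\le1$ on $\re s>\lambda^+$. Then $g\ge0$ and, for $\xi=\re s-\lambda^+>0$,
\[
-\log|H(s)|\le\min\Big\{\frac g\xi,\ n+n\log^+\frac{g}{n\xi}\Big\}.
\]
\end{lemma}
\begin{proof}
The function $-\log|H|$ is nonnegative and harmonic on the half-plane. By Harnack's inequality, $-\xi\log|H(s)|$ is nondecreasing along horizontal rays. Its limit is $g$, because $H(s)=1-g/s+O(s^{-2})$. This proves $g\ge0$ and the first bound, and also the second bound when $\xi\ge g/n$. If $\xi<g/n$, move $s$ to the right by $g/n-\xi$ and use the first bound there. The move multiplies each $|s-a_i|$ by at most $g/(n\xi)$ and decreases no $|s-p_i|$.
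\end{proof}

The next estimate produces the exponent in our main result,
\begin{align*}
\nu_1=\nu_2=0,\qquad \nu_n=n-1-\frac2{n-1}\quad(n\ge3).
\end{align*}

\begin{lemma}\label{le:exp}
Suppose that $\re a_i\le1$ and $\re p_i<0$ for all $i$, that $\re p_1\ge-1$, and that $|H|\le1$ on $\re s\ge0$. Then, for $\re s\ge2$ and $\re z\ge2$,
\[
\Psi:=\left|\frac{H(z)}{H(s)}\right|\frac{\re s\,\re z}{|s+\bar z|^2}\le c_n(1+g)^{\nu_n},
\]
where $c_n$ depends only on $n$.
\end{lemma}
\begin{proof}
Implied constants depend only on $n$. Put $G=2+g$, $\xi=\re s$, $\chi=\re z$ and $\Delta=|s+\bar z|$, so that
\[
\max\{\xi+\chi,\,|s-z|\}\le\Delta\le|s-z|+2\xi .
\]
If $n=1$, then $|a_1|\le|p_1|\le1$ and $|H(s)|\ge1/3$. If $\xi\ge G$, then $|H(s)|\ge1/\ee$ by Lemma \ref{le:harnack}. In both cases $\Psi\lesssim1$. So let $n\ge2$ and $\xi<G$.

We use the truncated metric $d(\zeta,\zeta')=\min\{|\zeta-\zeta'|,G\}$. Let $\re\zeta\ge2$. Lemma \ref{le:harnack} gives $|H(\zeta+G)|\asymp1$, and every root $\zeta'$ of $a$ or $p$ satisfies $|\zeta-\zeta'|/|\zeta+G-\zeta'|\asymp d(\zeta,\zeta')/G$. Hence
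\begin{align}\label{eq:prod}
|H(\zeta)|\asymp\prod_{i=1}^n\frac{d(\zeta,a_i)}{d(\zeta,p_i)},\qquad\re\zeta\ge2 .
\end{align}
Note also that $d(s,a_i)\ge\xi/2\ge1$ for all $i$.

For $j\in\{1,2\}$, put $E_j(\zeta)=\prod_{i\le n}d(\zeta,a_i)\big/\prod_{i\le j}d(\zeta,p_i)$. When $j<n$, one of two alternatives holds.
\begin{itemize}
\item[(A)] $d(s,p_i)\le2\Delta$ for some $i>j$. Then $|H(z)|\le1$, $\chi\le\Delta$ and \eqref{eq:prod} give
\[
\Psi\le\frac{\xi}{\Delta|H(s)|}\lesssim\frac{\xi\,G^{n-j-1}}{E_j(s)} .
\]
\item[(B)] $d(s,p_i)>2\Delta$ for all $i>j$. Then $\Delta<G$, and $d(z,p_i)\ge d(s,p_i)/2$ for $i>j$. By \eqref{eq:prod},
\[
\Psi\lesssim\frac{\xi\chi}{\Delta^2}\,\frac{E_j(z)}{E_j(s)} .
\]
In this alternative we also have, for every $i$,
\[
d(z,p_i)\ge\chi,\qquad \frac{d(z,a_i)}{d(s,a_i)}\le1+\frac{\Delta}{d(s,a_i)}\le\frac{3\Delta}{\xi}.
\]
\end{itemize}

\emph{Case 1: $d(s,p_1)\le8d(s,a_k)$ for some $k$.} Take $j=1$ and write $d_k=d(s,a_k)$. Since $E_1(s)\gtrsim\xi$, alternative (A) gives $\Psi\lesssim G^{n-2}$. In alternative (B),
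\[
\chi\,\frac{d(s,p_1)}{d(z,p_1)}\cdot\frac{d(z,a_k)}{d(s,a_k)}\le\min\{8d_k,2\Delta\}\Big(1+\frac\Delta{d_k}\Big)\lesssim\Delta .
\]
Therefore $\Psi\lesssim(\xi/\Delta)(\Delta/\xi)^{n-1}\le G^{n-2}$. This suffices, because $n-2\le\nu_n$.

\emph{Case 2: $d(s,p_1)>8d(s,a_k)$ for all $k$.} Put $\ell=|s-p_1|$ and $\omega=|\im p_1|$. Then $|s-a_k|<\ell/8$ for all $k$, so $\xi<\ell/4$. The roots of $a$ are symmetric about the real axis, so $|\im s|<\ell/8$ and $|\im a_k|<\ell/4$. From
\[
\ell\le(\xi+1)+|\im s|+\omega<\ell/2+\omega
\]
we obtain $\omega>\ell/2>4$. Thus $p_1$ is not real, and we may take $p_2=\bar p_1$. With $\Omega=\min\{\omega,G\}$, we have
\[
\xi\le\Omega,\qquad d(s,p_1)\le3\Omega,\qquad d(s,p_2)\le3\Omega,\qquad E_2(s)\gtrsim\xi/\Omega^2 .
\]
At $\zeta=2+\ii\im p_1$, we have $d(\zeta,a_k)\ge\Omega/2$ for all $k$, $d(\zeta,p_1)\le3$ and $d(\zeta,p_2)\le3\Omega$. Since $|H(\zeta)|\le1$, \eqref{eq:prod} yields
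\begin{align}\label{eq:Omega}
\Omega^{n-1}\lesssim G^{n-2}.
\end{align}
If $n=2$, then $\Psi\le1/|H(s)|\lesssim\Omega^2\lesssim1$.

If $n\ge3$, take $j=2$. Alternative (A) gives $\Psi\lesssim\Omega^2G^{n-3}$. In alternative (B), the triangle inequality gives $d(z,p_1)+d(z,p_2)\ge\Omega$ and $\Delta\le5\Omega+d(z,p_1)$. The larger of these two distances is therefore at least $\Delta/11$, and the smaller is at least $\chi$. Hence
\[
\Psi\lesssim\frac{\xi\chi}{\Delta^2}\Big(\frac\Delta\xi\Big)^n\frac{\Omega^2}{\chi\Delta}\le\Omega^2G^{n-3}.
\]
By \eqref{eq:Omega}, $\Omega^2G^{n-3}\lesssim G^{\nu_n}$.
\end{proof}

We can now solve Problem \ref{pr}.

\begin{theorem}\label{th:margin}
Let $\lambda^->0$, $\lambda^+\ge-\lambda^-$ and $\delta_0:=\delta(\lambda^+,\lambda^-)>0$.
\begin{enumerate}
\item For each $\epsilon\in(0,\delta_0)$ there is $c=c(n,T,\lambda^+,\lambda^-,\epsilon)$ such that
\[
\tau^*(K)\le\frac{\nu_n\log(1+KB)+c}{\delta_0-\epsilon}
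\]
for every controllable plant of order $n$ with $\alpha(A)\le\lambda^+$ and every $K\in\mathcal K$.
\item For every controllable plant of order $n\ge3$ with $\alpha(A)=\lambda^+$,
\[
\lim_{g\to\infty}\frac{\sup\{\tau^*(K):K\in\mathcal K,\ KB\le g\}}{\log g}=\frac{\nu_n}{\delta_0}.
\]
\end{enumerate}
In particular, a bound on $\tau^*$ that is independent of the plant and of $Q$ exists if and only if $n\le2$.
\end{theorem}
\begin{proof}
For property 1), write $\alpha(A_K)=-\lambda^--\sigma$ with $\sigma>0$, and set
\[
\ell=\Big(1-\frac1T\Big)\sigma+\epsilon,\qquad\beta=\lambda^++\ell,\qquad\gamma=\lambda^-+\sigma-\ell,\qquad m=\lambda^++\lambda^-+\sigma+\ell .
\]
The pair $(\beta,\gamma)$ is admissible, and $\delta(\beta,\gamma)=\delta_0-\epsilon$. Moreover, $m\ge\epsilon$ and
\[
\frac m\ell\le1+\frac T{T-1}+\frac{\lambda^++\lambda^-}{\epsilon}.
\]
For $s,z$ as in \eqref{eq:Theta}, put $s'=s+3m$ and $z'=z+3m$. Both have real part at least $2m-\lambda^-$. We have $|s-a_i|\ge\ell$, $|z-p_i|\ge\ell$, $|z'-a_i|\ge m$ and $|s-p_i|\le|s'-p_i|$. Consequently,
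\[
\left|\frac{H(z)}{H(s)}\right|\le4^n\Big(1+\frac{3m}\ell\Big)^{2n}\left|\frac{H(z')}{H(s')}\right| .
\]
On the right half-plane, consider
\[
k(\zeta,\zeta')=\frac{4\re\zeta\,\re\zeta'}{|\zeta+\bar\zeta'|^2}=1-\frac{|\zeta-\zeta'|^2}{|\zeta+\bar\zeta'|^2}.
\]
This function is invariant under positive scaling and does not decrease under a common shift to the right. So the kernel in \eqref{eq:Theta} is at most $k(s+\gamma,z+\gamma)\le k(s'+\lambda^-,z'+\lambda^-)$. By \eqref{eq:Kalman}, the function $\zeta\mapsto H(m\zeta-\lambda^-)$ satisfies the hypotheses of Lemma \ref{le:exp}, with $g=KB/m\le KB/\epsilon$. It follows that $\Theta(\beta,\gamma)\le c'(1+KB)^{\nu_n}$, where $c'$ depends only on $n,T,\lambda^\pm,\epsilon$. Theorem \ref{th:crit} gives property 1).

For property 2), the upper bound follows from property 1). For the lower bound, we prescribe the closed-loop poles and recover $Q$ by Kalman's inverse method \cite{Kalman}. Fix $\sigma\in(0,1)$, write $\zeta=s+\lambda^-$, and let
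\[
p(s)=\big((\zeta+\sigma)^2+\omega_0^2\big)(\zeta+L)^{n-2},\qquad\sigma L^{n-2}=4^n\omega_0^{n-1}.
\]
Let $\omega_0\to\infty$, so that $L/\omega_0\to\infty$. Implied constants are independent of $\omega_0$, and we assume $\omega_0\ge\max_i|a_i+\lambda^-|$.

Consider the line $\zeta=\ii\omega$. If $|\omega|\le2\omega_0$, then
\[
|p|\ge\sigma\omega_0L^{n-2}=(4\omega_0)^n>(3\omega_0)^n\ge|a| .
\]
If $|\omega|\ge2\omega_0$, put $t=\omega_0^2/\omega^2\le1/4$. Then
\[
\frac{|p|^2}{\omega^{2n}}\ge(1-t)^2\Big(1+\frac{tL^2}{\omega_0^2}\Big),\qquad
\frac{|a|^2}{\omega^{2n}}=\prod_i\Big|1+\frac{(a_i+\lambda^-)^2}{\omega^2}\Big|\le1+2^nt .
\]
For large $\omega_0$ this gives $|p|^2-|a|^2\ge\omega_0^2\omega^{2n-2}$. Thus $|p|^2-|a|^2$ is a positive even polynomial in $\omega$ of degree exactly $2n-2$.

By controllability, the entries of $\phi$ form a basis of the real polynomials of degree less than $n$. For small $\epsilon'>0$, the even polynomial $|p|^2-|a|^2-\epsilon'|\phi|^2$ is nonnegative. By spectral factorization it equals $|y^T\phi|^2$ for some $y\in\mathbb R^n$. Take $Q=\epsilon'I+yy^T\succ0$. By \eqref{eq:Kalman} and uniqueness of the monic stable spectral factor, the optimal gain $K$ for this weight has closed-loop polynomial $p$.

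For large $\omega_0$, the polynomials $a$ and $p$ are coprime, so $\beta_0=\lambda^+$ and $\gamma_0=\lambda^-+\sigma$. Apply Corollary \ref{co:low} with $\Gamma=\lambda^-+1$. We have $|H(L)|\asymp1$ and
\[
\frac1{L|H(s_0)|}\asymp\omega_0^2L^{n-3}\asymp L^{\nu_n}.
\]
Also, $KB$ equals $(n-2)L$ plus a constant, so it takes all large values. Hence
\[
\tau^*(K)\ge\frac{\nu_n\log(KB)-O(1)}{\delta_0+\sigma}.
\]
Since $\sigma$ is arbitrary, property 2) follows.
\end{proof}

The weights just constructed are special. The next theorem shows that a logarithmic loss also results from a common tuning step, namely increasing the penalty on the tracking error.

\begin{theorem}\label{th:cheap}
Let $b(s)=C\phi(s)$ have degree $n-r$, where $1\le r\le n-1$. Let $\hat z_1,\ldots,\hat z_{n-r}$ be its roots, with those to the right of the line $\re s=-\lambda^-$ reflected in that line. Assume that no $\hat z_j$ is an eigenvalue of $A$, that $\alpha(A)\ge-\lambda^-$, and that
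\[
\delta_\infty:=\delta(\alpha(A),\gamma_\infty)>0,\qquad\text{where }\gamma_\infty=-\max_j\re\hat z_j .
\]
Fix $Q_0\succ0$, and let $K(q)$ be the optimal gain for $Q=Q_0+qC^TC$. Then
\[
\lim_{q\to\infty}\frac{\tau^*(K(q))}{\log q}=\frac{r-1}{2r\,\delta_\infty}.
\]
\end{theorem}
\begin{proof}
Put $L=q^{1/(2r)}$. Implied constants are independent of $q$. We first recall the classical pole asymptotics \cite{KS}. With $s^\sharp=-2\lambda^--s$, \eqref{eq:Kalman} gives the polynomial identity
\[
p(s)p(s^\sharp)=a(s)a(s^\sharp)+q\,b(s)b(s^\sharp)+\phi(s^\sharp)^TQ_0\phi(s).
\]
Dividing by $q$ shows that $n-r$ roots of $p$ tend to the $\hat z_j$. Next, substitute $s=Lw$ and divide by $L^{2n}$. The other $r$ roots are then seen to be $L(w_j+o(1))$, where the $w_j$ are the solutions of $w^{2r}=(-1)^{r+1}b_0^2$ with $\re w<0$, and $b_0$ is the leading coefficient of $b$. This equation has no imaginary solutions.

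For large $q$, the polynomials $a$ and $p$ are therefore coprime, $\beta_0=\alpha(A)$, and $\gamma_0\to\gamma_\infty$. In Corollary \ref{co:low} with $\Gamma=\gamma_\infty+1$, we have $|H(L)|\asymp1$ and $|H(s_0)|\asymp L^{-r}$. Thus
\[
\tau^*(K(q))\ge\frac{(r-1)\log L-O(1)}{\delta_\infty+o(1)} .
\]

For the upper bound, fix $\epsilon\in(0,\delta_\infty)$ and take $\beta=\alpha(A)+\epsilon$ and $\gamma=\gamma_\infty-\epsilon$. This pair is admissible for large $q$. Put $\psi(s)=(1+|s|)/(L+|s|)$, which increases with $|s|$ and lies in $[1/L,1]$. The root locations give
\[
|H(s)|\gtrsim\psi(s)^r\quad(\re s>\beta),\qquad|H(z)|\lesssim\psi(z)^r\quad(\re z>-\gamma).
\]
The kernel in \eqref{eq:Theta} is at most
\[
\min\Big\{1,\frac{4(\re s-\beta)}{|s+\bar z+2\gamma|}\Big\}\lesssim\min\Big\{1,\frac{1+|s|}{1+|z|}\Big\}\le\frac{\psi(s)}{\psi(z)} .
\]
Hence $\Theta(\beta,\gamma)\lesssim L^{r-1}$. Theorem \ref{th:crit} gives $\tau^*(K(q))\le((r-1)\log L+O(1))/(\delta_\infty-\epsilon)$, and $\epsilon$ is arbitrary.
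\end{proof}

\begin{remark}
For $\alpha(A)<\lambda^+$ and $\lambda^-=2\lambda^+/(T-1)$, the sufficient condition in \cite[Theorem 1]{GJC} reads
\[
\tau_D\ge\tau_D^k=\frac{T}{2(T-1)\lambda^-}\log\big(\cond P_k\,\cond P^+\big),
\]
where $P^+$ is a Lyapunov matrix of $A-\lambda^+I$. The Lyapunov function used there may jump at both ends of an attack. If each attack is counted once, as in \cite{DPT} and here, that argument yields the condition $\tau_D\ge2\tau_D^k$.

The factor $2$ cannot be lowered uniformly in $n$. Take $n=r+1$, a plant with its zero at $-\lambda^-$ and all its poles just below $\lambda^+$, and start the iteration at $K(q)$, so that $P_k$ solves \eqref{eq:ARE}. This solution is nondecreasing in $q$ and is bounded by the cost of a fixed gain, so $\cond P_k=O(q)$. As the poles approach $\lambda^+$, $\delta_\infty$ tends to $(T-1)\lambda^-/(2T)$. Theorem \ref{th:cheap} then bounds $\liminf_{q\to\infty}\tau^*/\tau_D^k$ from below by numbers arbitrarily close to $2(r-1)/r$. With one count per attack, the undoubled condition therefore fails for some plants of order four. If both ends of an attack are counted, it holds and its constant is best possible.
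\end{remark}

Finally, a guaranteed margin is recovered for every order once $KB$ is kept comparable to the two rates.

\begin{corollary}\label{co:design}
Let $\alpha(A)\le\lambda^+$ with $\lambda^+\ge0$. Given $T>1$ and $\tau_D>0$, choose
\[
\lambda^-\ge\max\Big\{\frac{2\lambda^+}{T-1},\ \frac{4nT}{(T-1)\tau_D}\Big(8+\log\frac{T+1}{T-1}\Big)\Big\}.
\]
Then every $K\in\mathcal K$ with $KB\le4n(\lambda^++\lambda^-)$ is $\tau_D$-resilient. For any $Q\succ0$, the optimal gain for the weight $\epsilon Q$ passes this test for all small $\epsilon>0$.
\end{corollary}
\begin{proof}
Take $\gamma=\lambda^-$ and $\beta=\lambda^++(T-1)\lambda^-/4$. Then $\delta(\beta,\gamma)\ge(T-1)\lambda^-/(4T)$. We have $|H(z)|\le1$ in \eqref{eq:Theta}, and $KB\le2n(T+1)\lambda^-$. Lemma \ref{le:harnack} and $\log(53n^2)\le4n$ give
\[
\log(53n^2\Theta)\le5n+n\log\frac{8(T+1)}{T-1}<\delta(\beta,\gamma)\tau_D ,
\]
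so Theorem \ref{th:crit} applies. As $\epsilon\to0$, \eqref{eq:Kalman} shows that the roots of $p$ tend to those of $a$, reflected to the left of $\re s=-\lambda^-$ where necessary. Hence $KB\to2\sum_i\max\{\re a_i+\lambda^-,0\}\le2n(\lambda^++\lambda^-)$.
\end{proof}

By Remark \ref{re:PI}, this test can be applied to every improved iterate without knowing $A$ or $B$.

\section{Example}\label{sec:ex}
We illustrate the results analytically on the adaptive cruise control model of \cite{GJC}. Its transfer function from the input to the clearance error is
\[
C(sI-A)^{-1}B=\frac{1+\tau_hs}{s^2(T_Ls+1)},\qquad\tau_h=1.5,\quad T_L=0.45 .
\]
Thus $n=3$, $r=2$, $\alpha(A)=0$, and the zero is $-2/3$. Take $T=2$ and any $\lambda^-\in(0,2/3]$. Then $\gamma_\infty=2/3$ and $\delta_\infty=1/3$, so Theorem \ref{th:cheap} gives
\[
\tau^*(K(q))=\Big(\frac34+o(1)\Big)\log q\ \text{ seconds}.
\]
Here $K(q)B\asymp q^{1/4}$. For $\lambda^-=2/3$, the coefficient in Theorem \ref{th:margin} is $\nu_3/\delta_0=3$. Penalizing the clearance error is then asymptotically the worst possible choice of weight.

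In this example, two attacks per period are enough to destroy stability. Use companion coordinates $(y,\dot y,\ddot y)$ with unit vectors $\mathbf e_i$. By the proof of Theorem \ref{th:cheap},
\[
p(s)=(s+\gamma_q)(s^2+c_q\omega_qs+\omega_q^2),\qquad\gamma_q\to\gamma_\infty,\quad c_q\to\sqrt2,\quad\omega_q\to\infty .
\]
Under normal communication, $w=\dot y+\gamma_qy$ solves $\ddot w+c_q\omega_q\dot w+\omega_q^2w=0$. Solving this equation shows that, for fixed $t_1>0$,
\[
\omega_q^{-1}\ee^{A_K/\omega_q}\to-\theta\,\mathbf e_3\mathbf c^T,\qquad\ee^{A_Kt_1}\to\ee^{-\gamma_\infty t_1}\,\mathbf d\,\mathbf e_1^T ,
\]
where $\mathbf c=(\gamma_\infty,1,0)^T$, $\mathbf d=(1,-\gamma_\infty,\gamma_\infty^2)^T$ and $\theta=\sqrt2\,\ee^{-1/\sqrt2}\sin(1/\sqrt2)>0$.

Consider two attacks of length $t_0$, separated by a window of length $1/\omega_q$ and followed by a rest of length $t_1$. The transition matrix of this pattern satisfies
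\[
\omega_q^{-1}\tr\big(\ee^{A_Kt_1}\ee^{At_0}\ee^{A_K/\omega_q}\ee^{At_0}\big)\to-\theta\,\ee^{-\gamma_\infty t_1}\big(\mathbf e_1^T\ee^{At_0}\mathbf e_3\big)\big(\mathbf c^T\ee^{At_0}\mathbf d\big).
\]
As $t_0\to0$, the last two factors are asymptotic to $t_0^2/2$ and $\gamma_\infty^2(\gamma_\infty-1/T_L)t_0^2/2$, so they are nonzero for small $t_0>0$. For any such $t_0$ and any rest $t_1>0$, repeating the pattern therefore destabilizes the loop once $q$ is large. The first attack creates an error, the window lets the controller react with a large acceleration, and the second attack prevents it from taking that acceleration back.

\section{Conclusion}\label{sec:con}
For single-input loops whose feedback is off during attacks, the amplification per attack has been determined from the sensitivity function up to a factor polynomial in the order. When the prescribed rate outweighs the divergence rate, optimality guarantees a DoS frequency margin only for plants of order at most two. For higher orders the worst-case loss is logarithmic in $KB$, with an explicit coefficient, and a test on the learned gain prevents it. The best polynomial factors in Theorem \ref{th:crit}, the exact coefficient when $\eta$ and $\kappa$ are fixed, and the multi-input case are not settled here.

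\end{document}
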